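\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\mathsf T}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Support recovery with the Projected-STG flow: a square-root barrier for sub-Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider recovering the support of a $K$-sparse vector in dimension $D$ from $N$ linear observations with a well-conditioned sub-Gaussian design. Jana, Li, Yamada and Lindenbaum proved that the minimizer of the stochastic gates (STG) objective succeeds when $N\gg D$, and proposed the Projected-STG algorithm to compute it. We study the gradient flow limit of their algorithm, with exact gate moments and their initialization, and show that its worst-case sample size is essentially $\sqrt{KD}$. With a suitable penalty and a random stopping time, the flow is consistent once $D\ge N\gg\sqrt{KD}\log D$, for signals of at most exponential norm. Conversely, fix $\varepsilon>0$, let $K$ exceed a constant depending on $\varepsilon$, and let $K\ll N\le K^{1/2+\varepsilon}D^{1/2-\varepsilon}$. We construct a nearly isotropic design, with sub-Gaussian constant depending only on $\varepsilon$, and a signal with polynomially bounded entries, on which the flow fails for every penalty at every time up to a prescribed polynomial horizon. Without noise it fails at all times. The Lasso solves the same instances when $N\gg K\log D$.

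\medskip
\noindent\textbf{Keywords:} support recovery, stochastic gates, gradient flow, lower bound, sub-Gaussian design
\end{abstract}

\section{Introduction}
How many observations does a method that learns a random gate for each feature need in order to find the relevant features of a linear model? For the Lasso the answer is classical. On a well-conditioned sub-Gaussian design its Euclidean error vanishes when $N\gg K\log D$, however large the coefficients are \cite{BRT09,RZ13}. For gates \cite{LWK18,YLNK20} much less is known. Jana, Li, Yamada and Lindenbaum \cite{JLYL21} prove consistency of the global minimizer of the STG objective when $D/N\to0$ and the penalty satisfies $K\lambda\to0$. Their Corollary~5 covers sub-Gaussian designs. They also introduce the Projected-STG algorithm, which alternates an exact solve for the coefficients with a gradient step on the gates. They report good performance for $D>N$ and leave the analysis of that regime open.

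The closest results on the training dynamics of such methods start from a sparse or small initialization. Yin et al.\ \cite{YHY20} analyze Bernoulli gates in expectation over an isotropic Gaussian design, under a bound on the expected number of gates open at the start. Gradient descent on a Hadamard parameterization attains optimal rates under restricted isometry from a small initialization \cite{VKR19}, and the effect of the initial scale on its limit is quantified in \cite{WGL20,MS25}. The Projected-STG instead starts with all $D$ gates half open. On the negative side, Zhang, Wainwright and Jordan \cite{ZWJ17} exhibit bad local minima of separable penalties on ill-conditioned designs. Aravkin, Burke and He \cite{ABH19} make reweighted least squares fail from a chosen starting point, at the edge of the null space property. We know of no earlier lower bound for the Projected-STG.

In this work we determine, up to a factor $(D/K)^{\varepsilon}\log D$, how far the condition $N\gg D$ can be relaxed for the gradient flow limit of the algorithm. Theorem~\ref{thm:upper} relaxes it to $N\gg\sqrt{KD}\log D$, for a tuned penalty, a random stopping time and signals of norm at most $e^D$. Our main result, Theorem~\ref{thm:lower}, shows that the square root cannot be improved over the class of well-conditioned sub-Gaussian designs. A single instance defeats all penalties and all stopping times up to a prescribed horizon, so cross-validation does not help. For large fixed $K$ the flow therefore needs nearly $\sqrt D$ observations where the Lasso needs about $\log D$. The instance has dependent features and coefficients of polynomially different sizes. The lower bound concerns the flow and says nothing against the global minimizer.

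The threshold has a simple origin. In the exact solve, the half-open null features absorb the response and can divide the residual seen by a true feature by $D/N$. The true gate then opens so slowly that its signal can first open about $D/N$ false gates. When $K\cdot D/N$ exceeds $N$, there are enough false gates to interpolate the data, and the remaining true features receive almost no gradient. Three ingredients of the argument are known: multiplicative noise is a ridge penalty \cite{WWL13}, many weak features act as an implicit ridge \cite{BLLT20}, and a coordinatewise change of variables turns a reparameterized gradient flow into a mirror flow \cite{AW20,WGL20}.

Section~\ref{sec:setting} fixes the model and Section~\ref{sec:flow} puts the flow in a convenient form. Section~\ref{sec:upper} proves the guarantee and Section~\ref{sec:lower} proves the lower bound.

\subsection{Problem Setting}\label{sec:setting}
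We observe $X\in\mathbb R^{N\times D}$ and
\[
y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),
\]
where $\sigma\ge0$ is fixed, $\epsilon$ is independent of $X$, and $\beta^*$ has support $S$ of size $K\ge1$. The rows of $X$ are i.i.d. A random vector $x$ is \emph{$L$-sub-Gaussian} if $\PP[|\ip xv|>s]\le2e^{-s^2/L^2}$ for all unit $v$ and $s>0$. A vector $v$ \emph{selects} $S$ if $\min_{d\in S}|v_d|>\max_{d\notin S}|v_d|$.

Fix $\tau>0$. The gates are $z_d(\mu_d)=\max(0,\min(1,\mu_d+\tau Z_d))$ with independent standard Gaussian $Z_d$. For $\lambda\ge0$ the objective of \cite{JLYL21} is
\[
\mathsf{Risk}(\theta,\mu)=\frac1N\EE_z\|y-X(\theta\odot z(\mu))\|^2+\lambda\sum_{d=1}^D\Phi(\mu_d/\tau).
\]
Let $\theta(\mu)$ minimize it over $\theta$. The \emph{Projected-STG flow} is
\begin{equation}\label{eq:flow}
\dot\mu=-\nabla_\mu\mathsf{Risk}(\theta,\mu)\big|_{\theta=\theta(\mu)},\qquad \mu_d(0)=1/2 .
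\end{equation}
This is \cite[Algorithm~1]{JLYL21} with exact expectations and vanishing learning rate. We do not treat Monte Carlo error or adaptive optimizers such as Adam. The output at time $t$ is $\hat\beta(t)=\theta\odot z(\mu(t))$, with a fresh draw of the gates. We also consider its mean $\bar\beta(t)=\EE_z\hat\beta(t)$.

Limits are taken as $N\to\infty$, with $D,K,\lambda$ depending on $N$, and we put $\Lambda=D/N$. Norms are Euclidean or spectral unless marked. Constants in $\lesssim$ and $\asymp$ depend only on $\tau$, $\sigma$ and the fixed parameter $L$ or $J$ of the theorem at hand.

We use two facts from \cite[Theorem~5.39, Remark~5.40, Theorem~5.58]{Ver12}. Let $Z$ be an $n\times p$ matrix with i.i.d.\ $L$-sub-Gaussian rows and second moment matrix $\Sigma$. Each of the following holds with probability at least $1-2e^{-cs^2}$, where $c,C$ depend only on $L$.
\begin{itemize}
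\item[(R1)] $\|Z^\T Z/n-\Sigma\|\le\max(\delta,\delta^2)$, where $\delta=C\sqrt{p/n}+s/\sqrt n$.
\item[(R2)] If $\Sigma=I$, $n\le p$ and the rows have norm exactly $\sqrt p$, then all $n$ singular values of $Z$ are within $C\sqrt n+s$ of $\sqrt p$.
\end{itemize}

\section{The Projected-STG flow}\label{sec:flow}
For a single gate put $q(\mu)=\EE z$, $v(\mu)=\mathrm{Var}\,z$ and $p(\mu)=\Phi(\mu/\tau)$. Define
\[
w=\frac{q^2}{v},\qquad U(\mu)=\int_\mu^\infty\frac{ds}{w'(s)},\qquad \rho=\frac{p'}{w'},\qquad u_0=U(1/2).
\]
We call $w$ the weight of the gate. An open gate has large $w$ and small $U$.

\begin{lemma}\label{lem:gate}
\begin{itemize}
\item[(a)] $w'\asymp(1+|\mu|)w$ and $(1+|\mu|)^2\asymp1+|\log w|$.
\item[(b)] $U$ is a decreasing bijection onto $(0,\infty)$, $w\lesssim1/U$, and $\log w$ is a Lipschitz function of $\log U$.
\item[(c)] $\rho_1:=\sup\rho<\infty$ and $\rho_0:=\inf\{\rho(\mu):U(\mu)\ge u_0/4\}>0$.
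\end{itemize}
\end{lemma}
\begin{proof}
Let $i_0=\PP[0<z<1]$ and $i_1=\EE[z;0<z<1]$. Then $q'=i_0$ and $(\EE z^2)'=2i_1$, so
\[
\frac{w'}w=\frac{2(i_0\EE z^2-qi_1)}{qv}.
\]
This is positive because $\EE z^2/q\ge\EE[z\mid z>0]>i_1/i_0$.

Let $\mu\to-\infty$, put $x=|\mu|/\tau$, and let $\varphi$ be the Gaussian density. Both $\EE[z^i;z>0]$ and $\EE[z^i;0<z<1]$ are asymptotic to $i!\,\tau^i\varphi(x)/x^{i+1}$. Hence $w\sim\varphi(x)/(2x)$, $w'/w\sim v'/v\sim x/\tau$ and $\rho\to2$. For $\mu\to\infty$, the symmetry $v(\mu)=v(1-\mu)$ gives $w'/w\sim\mu/\tau^2$ and $\rho\to0$. This proves (a) and (c).

By l'H\^opital's rule, $U\sim\tau^4/(\mu^2w)$ at both ends. Thus $Uw\asymp(1+|\mu|)^{-2}$, and $|d\log w/d\log U|=U(w')^2/w\asymp1$.
\end{proof}

Let $n_d>0$ be the norm of column $d$ of $X/\sqrt N$, and let $A$ be $X$ with its columns scaled to unit norm. Put $b_d^*=n_d\beta_d^*$ and $e=\epsilon/\sqrt N$, so that $y/\sqrt N=Ab^*+e$. Write $w_d,U_d$ for the values at $\mu_d$, and $W=\mathrm{diag}(w_d)$.

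\begin{lemma}\label{lem:reduce}
Define
\[
r=(I+AWA^\T)^{-1}(Ab^*+e),\qquad g=A^\T r,\qquad b=Wg .
\]
Then $\bar\beta_d=b_d/n_d$, $r=e+A(b^*-b)$, and
\begin{equation}\label{eq:F}
F:=\|r\|^2+\sum_dw_dg_d^2=\ip r{Ab^*+e}=\ip g{b^*}+\ip re .
\end{equation}
The flow \eqref{eq:flow} is the gradient flow of $\cL=F+\lambda\sum_dp(\mu_d)$. It exists for all times and satisfies
\begin{equation}\label{eq:U}
\dot\mu_d=w'(\mu_d)g_d^2-\lambda p'(\mu_d),\qquad \dot U_d=\lambda\rho(\mu_d)-g_d^2 .
\end{equation}
\end{lemma}
\begin{remark}
Since $U_d>0$, each gate has a limited budget of squared gradient. For $s\le t$,
\begin{equation}\label{eq:budget}
\int_s^tg_d^2\le U_d(s)+\rho_1\lambda(t-s),\qquad u_0-\int_0^tg_d^2\le U_d(t)\le u_0+\rho_1\lambda t .
\end{equation}
Both of our theorems rest on these inequalities.
\end{remark}
\begin{proof}
With $b_d=n_d\theta_dq(\mu_d)$, independence of the gates gives
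\[
\mathsf{Risk}=\|Ab^*+e-Ab\|^2+\sum_d\frac{b_d^2}{w_d}+\lambda\sum_dp(\mu_d).
\]
This is ridge regression in $b$, with the stated solution and minimum value $\cL$. The envelope theorem gives $\partial F/\partial w_d=-g_d^2$ and \eqref{eq:U}. Finally $\|\mu(t)-\mu(0)\|^2\le t\int_0^t\|\dot\mu\|^2\le t\cL(0)$, which excludes blow-up.
\end{proof}

\section{Theoretical guarantees of the flow}\label{sec:upper}
\begin{theorem}[Recovery above the square root]\label{thm:upper}
Let the rows be $L$-sub-Gaussian with $\EE xx^\T\succeq L^{-2}I$, for a fixed $L$. Suppose that $D\ge N$, $\|\beta^*\|\le e^D$, $\lambda>0$, and
\[
K\lambda\to0,\qquad \frac{D\log^2D}{\lambda N^2}\to0 .
\]
Let $T=D^2/\lambda$ and let $t$ be uniform on $[T/2,T]$, independently of everything else. Then $\|\bar\beta(t)-\beta^*\|$ and $\|\hat\beta(t)-\beta^*\|$ tend to zero in probability. If $\min_{d\in S}|\beta_d^*|$ is bounded away from zero, both estimates select $S$ with probability tending to one.
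\end{theorem}
\begin{remark}
A suitable $\lambda$ exists exactly when $N/(\sqrt{KD}\log D)\to\infty$. The hypotheses give $\lambda\ge1/D$ for large $N$, so $T\le D^3$.
\end{remark}
\begin{proof}
Choose an integer $m$ with $\Lambda\log D/\lambda=o(m)$ and $m\log D=o(N)$. Then $K=o(m)$. By (R1), a union bound and Gaussian tail bounds, with probability tending to one we have $n_d\asymp1$ for all $d$, and
\[
\|A\|^2\lesssim\Lambda,\quad \|Av\|\gtrsim\|v\|\ \text{ for $m$-sparse }v,\quad \|e\|\lesssim1,\quad\|A^\T e\|_\infty^2\lesssim\frac{\log D}N .
\]
We work on this event. Put $\Delta=b^*-b$ and $\Psi=\sum_{d\notin S}w_dg_d^2$. Let $\bar w(t)\lesssim1/(1+\lambda t)$ be the weight corresponding to $U=u_0+\rho_1\lambda t$. By \eqref{eq:budget}, $w_d\ge\bar w$ for all $d$.

\emph{Few null gates open.} Flag $d\notin S$ at the first time that $\int_0^tg_d^2=(u_0+\rho_0\lambda t)/2$. Until then, \eqref{eq:U} and continuity give $U_d\ge(u_0+\rho_0\lambda t)/2$, so $w_d\lesssim\bar w$ by Lemma~\ref{lem:gate}(b). Let $\mathcal I$ consist of $S$ and the gates flagged strictly before $t$. As long as $|\mathcal I|\le m$,
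\begin{equation}\label{eq:RE}
\|\Delta_{\mathcal I^c}\|^2\lesssim\bar w\Psi,\qquad \|\Delta\|^2\lesssim\|A\Delta\|^2+\Lambda\bar w\Psi .
\end{equation}
The second bound follows from $\|\Delta_{\mathcal I}\|\lesssim\|A\Delta_{\mathcal I}\|\le\|A\Delta\|+\|A\|\|\Delta_{\mathcal I^c}\|$.

Since $r=e+A\Delta$ and $\Delta_d=-w_dg_d$ off $S$,
\[
Q:=\|r\|^2+\Psi=\ip re+\ip{g_S}{\Delta_S}\lesssim\sqrt Q+\|g_S\|\Big(1+\sqrt{(1+\Lambda\bar w)Q}\Big).
\]
Hence $Q\lesssim1+(1+\Lambda\bar w)\|g_S\|^2$. Also $\|g_{S^c}\|^2\lesssim\min(\Lambda,1/\bar w)\,Q$, and therefore
\[
\|g_{S^c}\|^2\lesssim\Lambda(1+\|g_S\|^2).
\]
By \eqref{eq:budget}, $\int_0^t\|g_S\|^2\lesssim K(1+\lambda t)$. Every gate flagged by time $t$ has $\int_0^tg_d^2(s)\,ds/(1+\lambda s)\gtrsim1$. Integrating by parts, the number flagged up to and including time $t\le T$ is at most a constant times
\[
\Lambda\int_0^t\frac{1+\|g_S\|^2}{1+\lambda s}\,ds\lesssim\Lambda\Big(\frac1\lambda+K\Big)\log D=o(m).
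\]
By continuity, $|\mathcal I|\le m$ on all of $[0,T]$.

\emph{The error is small.} On $[T/2,T]$ we have $\Lambda\bar w\lesssim1/D$. Put $Q'=\|A\Delta\|^2+\Psi$. By \eqref{eq:RE}, $\|\Delta\|^2\lesssim Q'$. Splitting the noise term over $\mathcal I$ and $\mathcal I^c$,
\[
Q'=\ip{g_S}{\Delta_S}-\ip e{A\Delta}\lesssim\Big(\|g_S\|+\sqrt{m\log D/N}+\sqrt{\Lambda\bar w}\Big)\sqrt{Q'} .
\]
So the average of $Q'$ over $[T/2,T]$ is at most a constant times $K\lambda+m\log D/N+1/D$, which tends to zero. This proves the claim for $\bar\beta$.

Next, $\EE_z\|\hat\beta-\bar\beta\|^2\asymp\Psi+\sum_{d\in S}w_dg_d^2$. By \eqref{eq:U} and Lemma~\ref{lem:gate}(a),
\[
\int_0^Tw_dg_d^2=\int_{1/2}^{\mu_d(T)}\frac w{w'}+\lambda\int_0^T\frac{p'w}{w'}\lesssim\log(2+|\mu_d(T)|)+\lambda T\lesssim\lambda T,
\]
because $|\mu_d(T)-1/2|^2\le T\cL(0)\le e^{O(D)}$. The average of the variance is thus $O(K\lambda)+o(1)$, and Markov's inequality gives the claim for $\hat\beta$. Finally, an error below $\frac12\min_{d\in S}|\beta_d^*|$ implies selection.
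\end{proof}

\section{A lower bound for the flow}\label{sec:lower}
\begin{theorem}[Failure below the square root]\label{thm:lower}
Fix $J\in\{1,2,4,\dots\}$ and suppose that
\[
K\ge2J+4,\qquad K=o(N),\qquad N=o\Big(K(D/K)^{J/(2J+1)}\Big).
\]
There are constants $c,C>0$, depending only on $J,\tau,\sigma$, and a centered $O(\sqrt J)$-sub-Gaussian row distribution with $\|\EE xx^\T-I\|\to0$, with the following property. For every horizon $T=T_N\ge1$ there is a $\beta^*$ with $K$ nonzero entries, all in $[1,(DT)^C]$, such that with probability tending to one, simultaneously for all $\lambda\ge0$ and all $t\in[0,T]$:
\begin{itemize}
\item[(i)] $\bar\beta(t)$ does not select $S$;
\item[(ii)] given the data, $\hat\beta(t)$ selects $S$ with probability at most $1-c$.
\end{itemize}
If $\sigma=0$, the instance for $T=1$ satisfies (i) and (ii) for all $t\ge0$.
\end{theorem}

\begin{corollary}
For every $\varepsilon\in(0,1/2)$ there are $K_0$ and $L$ such that the following holds. If $K\ge K_0$, $K=o(N)$ and $N\le K^{1/2+\varepsilon}D^{1/2-\varepsilon}$, then some design and signal satisfying the assumptions of Theorem~\ref{thm:upper} on the rows and on $\beta^*$ obey (i) and (ii), with probability tending to one, for all $\lambda\ge0$ and $t\le D^3$.
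\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $1/(4J+2)<\varepsilon$ and $T=D^3$.
\end{proof}

\begin{remark}
When $K\log D=o(N)$, the Lasso has error $O(\sigma\sqrt{K\log D/N})$ on these instances \cite{BRT09,RZ13}, and so it selects $S$. The failure is therefore caused by the dynamics. We make no claim about Gaussian designs or about signals whose nonzero entries have equal size, which are the cases simulated in most of \cite{JLYL21}.
\end{remark}

\subsection{The design}
The hypothesis on $N$ says that $(N/K)^{1+1/J}=o(\Lambda)$. We can therefore choose $\Gamma\to\infty$ with
\begin{equation}\label{eq:Gamma}
N/K=o(\Gamma^J),\qquad\Gamma^{J+1}=o(\Lambda).
\end{equation}
For $1\le j\le J$ put $u_j=u_0\Gamma^{-j}$ and $c_j^2=u_J/u_{j-1}\le1/\Gamma$. Let $k\asymp K$ be the largest even integer not exceeding $(K-2)/(J+1)$, and let $\nu=(1,\dots,1)/\sqrt k\in\mathbb R^k$. Split the features as follows.
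\begin{itemize}
\item True groups $S_0,\dots,S_J$ of size $k$. We call $S_0$ the \emph{target}.
\item A set $\cE$ of $m=2JC_0N$ null \emph{decoys}, where $C_0$ is a large absolute integer. It is divided into $J$ equal cells. A Hadamard matrix gives orthonormal vectors $h_1,\dots,h_J\in\{\pm m^{-1/2}\}^{\cE}$ that are constant on each cell.
\item A small block $\mathcal Z$ with the remaining true features, between $2$ and $2J+3$ of them, and one null feature. Label two of its true features $1$ and $3$, and its null feature $2$.
\item Null \emph{crowds} $\cC_1,\dots,\cC_J$, which share the other features and have size $\asymp D$.
\end{itemize}

A \emph{balanced vector} of even length $n$ is a uniform sign vector with zero sum, multiplied by $\sqrt{1-1/n}$. Its covariance is the projection onto the zero-sum vectors. It is $O(1)$-sub-Gaussian, since it can be generated by a random pairing followed by independent signs on the pairs.

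To draw a row, pick one of the types below uniformly, and multiply by the square root of the number of types. Here $\xi$ is a random sign, all random elements are independent, and unlisted entries are zero.
\begin{center}
\begin{tabular}{ll}
drive $j$ ($1\le j\le J$) & $x_{S_j}=c_j\xi\nu$, \ $x_{\cE}=\xi h_j$\\
screen $j$ ($1\le j\le J$) & $x_{S_j}=\xi\nu$, \ $x_{\cC_j}$ i.i.d.\ signs\\
anchor $j$ ($1\le j\le J$) & $x_{S_j}=\xi\nu/D$\\
balance $j$ ($0\le j\le J$) & $x_{S_j}$ balanced\\
target & $x_{S_0}=\xi\nu$, \ $x_{\cE}$ balanced on each cell\\
small $d$ ($d\in\mathcal Z$) & $x_d=\xi$, and also $x_2=\xi/D$ if $d=1$
\end{tabular}
\end{center}
There are $O(J)$ types, so the row is centered and $O(\sqrt J)$-sub-Gaussian. Summing the covariances of the types gives $\|\EE xx^\T-I\|\lesssim\max_jc_j+1/D\to0$.

Let $R=(DT)^{C_*}$ for a large constant $C_*$. The signal is
\[
\beta^*_{S_j}=B_j\nu,\qquad B_0=R,\qquad B_j=R^{J+2-j}\quad(1\le j\le J),
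\]
together with $\beta_1^*=D^2$ and $\beta_d^*=1$ on the other true features of $\mathcal Z$.

The groups $S_1,\dots,S_J$ act in turn. While group $j$ is screened by its crowd, it lowers the value of $U$ on the decoys to $u_j$. The decoys then fit the target before its gates can open. The anchors keep $S_1,\dots,S_J$ from interfering afterwards. The block $\mathcal Z$ disposes of large penalties.

With probability tending to one, every type occurs $\asymp N$ times and $\|e\|\lesssim\sigma$. The column norms are then $\asymp1$ and are exactly constant on each $S_j$, each $\cC_j$ and $\cE$. Normalizing the columns changes $B_j$ and $c_j$ by factors $\asymp1$, and we keep the same letters. Writing $x_j=\ip\nu{b_{S_j}}$, the row blocks of $Ab$ outside $\mathcal Z$ are
\[
\underbrace{(c_jx_j+\ip{h_j}{b_\cE})a_j'}_{\text{drive}},\quad
\underbrace{x_ja_j+G_jb_{\cC_j}}_{\text{screen}},\quad
\underbrace{x_ja_j''/D}_{\text{anchor}},\quad
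\underbrace{V_jb_{S_j}}_{\text{balance}},\quad
\underbrace{x_0a_0+Hb_\cE}_{\text{target}} .
\]
The vectors $a_j,a_j',a_j''$ have norm $\asymp1$, and $Hh_j=0$, $V_j\nu=0$. Apply (R1) and (R2) given the types, in the subspaces spanned by the balanced vectors where needed. With probability tending to one,
\begin{equation}\label{eq:spectra}
G_jG_j^\T\asymp\Lambda I,\qquad HH^\T\asymp I,\qquad V_j^\T V_j\asymp I\ \text{ on }\nu^\perp .
\end{equation}
The rest of the proof is deterministic on these events, which do not involve $\lambda$ or $t$.

The block $\mathcal Z$ shares no rows with the other features, so the two parts evolve separately. In Sections~\ref{sec:open} and~\ref{sec:trap} we discard $\mathcal Z$ and its rows and assume $\lambda\le D^5$. The letter $P$ denotes a changing quantity bounded by a power of $D$ whose exponent does not depend on $C_*$. We take $C_*$ so large that $P/\sqrt R\to0$ at every occurrence.

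\subsection{The decoys open first}\label{sec:open}
Let $r_0$ be the residual on the target rows. In the other products below, $r$ is restricted to the appropriate rows. We have
\begin{equation}\label{eq:grad}
\begin{aligned}
g_\cE&=\sum_{j=1}^J\gamma_jh_j+H^\T r_0, &\quad \gamma_j&=\ip{a_j'}r=\ip{h_j}{g_\cE},\\
g_{S_j}&=f_j\nu+V_j^\T r, & f_j&=c_j\gamma_j+\ip{a_j}r+\ip{a_j''}r/D\quad(j\ge1),
\end{aligned}
\end{equation}
and $f_0=\ip{a_0}{r_0}$. Put $t^\circ=D^{-7}$. By \eqref{eq:budget}, all gates have $U_d\le2u_0$ and $w_d\gtrsim1$ on $[0,t^\circ]$.

\begin{lemma}\label{lem:energy}
For all $t>0$, $F(t)\lesssim D^5(1/t+\lambda)+\sigma^2$.
\end{lemma}
\begin{proof}
We first show that $\|r\|\lesssim D\|g\|+\sigma$. On the screen and target rows this follows from \eqref{eq:spectra} and \eqref{eq:grad}. On each other block, $r-e$ lies in the span of $a_j'$, of $a_j''$, or of the columns of $V_j$. The corresponding products $\ip{a_j'}r$, $\ip{a_j''}r$ and $V_j^\T r$ are $O(D\|g\|)$ by \eqref{eq:grad}, which proves the bound.

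While $\lambda t\le1$, all weights are $\gtrsim1$. By Lemma~\ref{lem:gate}(a) and \eqref{eq:U},
\[
\|g\|^2\lesssim\sum_dw_dg_d^2\lesssim\sum_dw'(\mu_d)g_d^2\lesssim\sqrt D\|\dot\mu\|+\lambda D .
\]
Thus $\cL\le C_1(D^{5/2}\|\dot\mu\|+\lambda D^3+\sigma^2)$ for a constant $C_1$. If $\cL(t)>2C_1(\lambda D^3+\sigma^2)$, monotonicity gives $-\dot\cL=\|\dot\mu\|^2\gtrsim\cL^2/D^5$ on $[0,t]$, and so $\cL(t)\lesssim D^5/t$. For $\lambda t>1$, use $\cL(t)\le\cL(1/\lambda)$.
\end{proof}

Put $\Omega_j=(W_{S_j}^{-1}+V_j^\T V_j)^{-1}$ and $\omega_j=\nu^\T\Omega_j\nu$. By \eqref{eq:grad},
\begin{equation}\label{eq:cell}
b_{S_j}=\Omega_j(f_j\nu+V_j^\T e).
\end{equation}
Call $S_j$ \emph{quiet} at time $t\le t^\circ$ if $\int_0^t\|g_{S_j}\|^2\le ku_0/4$.

\begin{lemma}\label{lem:quiet}
If $S_j$ is quiet, at least half of its gates have $U_d\ge u_0/2$. Moreover $\omega_j\lesssim1$ and $\|b_{S_j}\|+\|g_{S_j}\|\lesssim|f_j|+1$.
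\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:budget} and Markov's inequality. Let $Q$ be the set of these gates, and write $v=s\nu+v_\perp$ with $v_\perp\perp\nu$. Then $|s|/\sqrt2\le\|v_Q\|+\|v_\perp\|$, so
\[
v^\T\Omega_j^{-1}v\gtrsim\|v_Q\|^2+\|v_\perp\|^2\gtrsim\|v\|^2 .
\]
Now use \eqref{eq:cell} and $w_d\gtrsim1$.
\end{proof}

Let $\bar U$ be the mean of $U_d$ over the decoys. Put $t_0=0$ and $t_j=R^{2j-2J-3}\asymp R/B_j^2$ for $1\le j\le J$. Note that $t_J=R^{-3}\le t^\circ$, and that $u_J\gtrsim1/D$ by \eqref{eq:Gamma}.

\begin{lemma}\label{lem:pump}
There is a time $t_*\le t_J$ with $\bar U(t_*)=u_J$ and $\int_0^{t_*}\|r_0\|^2=o(1)$.
\end{lemma}
\begin{proof}
Let $t_*$ be the smaller of $t_J$ and the first time that $\bar U=u_J$. We work on $[0,t_*]$.

\emph{Step 1: an equation for the decoys.} A tilde marks a quantity computed with the current weights but with $e$ replaced by $0$. Then $\|g-\tilde g\|\le\|A\|\|e\|\lesssim\sqrt D$. By Lemma~\ref{lem:energy}, $\tilde F\le2F+2\|e\|^2\le P/t$. For $j\ge1$ define
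\[
\kappa_j=a_j^\T(I+G_jW_{\cC_j}G_j^\T)^{-1}a_j+\frac{\|a_j''\|^2}{D^2},\qquad
\ell_j=\frac1{\|a_j'\|^2}+\frac{c_j^2\omega_j}{1+\kappa_j\omega_j}.
\]
By \eqref{eq:spectra}, $D^{-2}\lesssim\kappa_j\lesssim1/\Lambda$. Eliminating the crowd from \eqref{eq:grad} and using \eqref{eq:cell} gives
\[
\tilde f_j=c_j\tilde\gamma_j+\kappa_j(B_j-\tilde x_j),\quad \tilde x_j=\omega_j\tilde f_j,\quad
\tilde\gamma_j=\|a_j'\|^2\big(c_j(B_j-\tilde x_j)-\ip{h_j}{\tilde b_\cE}\big).
\]
Solving these equations,
\begin{equation}\label{eq:fj}
\tilde f_j=\frac{c_j\tilde\gamma_j+\kappa_jB_j}{1+\kappa_j\omega_j},\qquad
\tilde\gamma_j=\psi_j-\frac{\ip{h_j}{\tilde b_\cE}}{\ell_j},\qquad
\psi_j:=\frac{c_jB_j}{\ell_j(1+\kappa_j\omega_j)} .
\end{equation}
In the same way $\tilde r_0=(I+\omega_0a_0a_0^\T)^{-1}(B_0a_0-H\tilde b_\cE)$. Therefore
\begin{equation}\label{eq:decoy}
(I+MW_\cE)\tilde g_\cE=\psi:=\sum_{j=1}^J\psi_jh_j+\psi_\perp,\qquad\|\psi_\perp\|\lesssim B_0,
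\end{equation}
where
\[
M=\sum_{j=1}^J\frac{h_jh_j^\T}{\ell_j}+H^\T(I+\omega_0a_0a_0^\T)^{-1}H
\]
is positive semidefinite and satisfies $Mh_j=h_j/\ell_j$.

\emph{Step 2: one group acts at a time.} The screen, anchor and balance rows of group $i\ge1$, with the ridge terms of $\cC_i$ and $S_i$, contribute to $\tilde F$ the amount
\[
\kappa_i(B_i-\tilde x_i)^2+\frac{\tilde x_i^2}{\omega_i}\ge\frac{\kappa_iB_i^2}{1+\kappa_i\omega_i}.
\]
Hence $\psi_i\lesssim\min(B_i,P/(B_it))$. For $t\in[t_{j-1},t_j)$ put $\zeta=\sqrt D+\|\psi-\psi_jh_j\|$. Use the first bound for $i>j$ and the second for $i<j$. Since $B_i^2t_j\lesssim1/R$ for $i>j$ or $i=0$, and $B_i^2t_i\asymp R$ for $i\ge1$, we get
\begin{equation}\label{eq:zeta}
\int_0^{t_*}\zeta^2\le P/R .
\end{equation}

\emph{Step 3: the decoys move together.} Let $\bar w$ be the weight corresponding to $\bar U$. Put $Y=\|(U_d-\bar U)_{d\in\cE}\|$ and $\vartheta=Y/\bar U$. For $t\in[t_{j-1},t_j)$ define
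\[
\chi=\frac{\psi_j}{1+\bar w/\ell_j},\qquad\pi=\frac{\chi^2}m,\qquad\eta=g_\cE-\chi h_j .
\]
Initially $\vartheta=0$. Suppose that $\vartheta\le\vartheta_0$ up to the current time, for a small constant $\vartheta_0$. By Lemma~\ref{lem:gate}(b), the diagonal matrix $\Xi=W_\cE/\bar w-I$ has Frobenius norm $\lesssim\vartheta$. Equation~\eqref{eq:decoy} reads
\[
\tilde g_\cE=(I+\bar wM)^{-1}\psi-(I+\bar wM)^{-1}\bar wM\,\Xi\tilde g_\cE ,
\]
where $(I+\bar wM)^{-1}$ and $(I+\bar wM)^{-1}\bar wM$ have norm at most one. The entries of $\chi h_j$ are $\pm\sqrt\pi$, so $\|\Xi\tilde g_\cE\|\lesssim\vartheta(\sqrt\pi+\|\tilde g_\cE-\chi h_j\|)$. For small $\vartheta_0$ this gives
\begin{equation}\label{eq:eta}
\|\eta\|\lesssim\zeta+\vartheta\sqrt\pi,\qquad\chi^2\lesssim\|g_\cE\|^2+\zeta^2 .
\end{equation}
By \eqref{eq:U}, $\|g_\cE\|^2/m\le-d\bar U/dt+\rho_1\lambda$. Combining this with \eqref{eq:zeta}, \eqref{eq:eta} and $\bar U\ge u_J$,
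\[
\int\pi\lesssim1,\qquad\int\pi/\bar U\lesssim\log D .
\]
Next, $\|(g_d^2-\pi)_{d\in\cE}\|\le2\sqrt\pi\|\eta\|+\|\eta\|^2$. So \eqref{eq:U} gives, almost everywhere,
\[
\dot Y\lesssim\frac\pi{\bar U}\,Y+\sqrt\pi\,\zeta+\zeta^2+\lambda\sqrt m .
\]
Gr\"onwall's inequality and Cauchy--Schwarz yield $Y\le P/\sqrt R$, and hence $\vartheta\le P/\sqrt R<\vartheta_0$. By continuity these estimates hold on all of $[0,t_*]$, and
\begin{equation}\label{eq:etaint}
\int_0^{t_*}\|\eta\|^2\le P/R .
\end{equation}
The vector $H^\T r_0$ is the component of $\eta$ orthogonal to $h_1,\dots,h_J$. Thus $\int_0^{t_*}\|r_0\|^2=o(1)$ by \eqref{eq:spectra}.

\emph{Step 4: each group opens the decoys further.} Suppose that $\bar U>u_J$ on $[0,t_J]$. Let $j\ge1$ be the least index such that $\bar U>u_j$ on $[0,t_j]$. Then $\bar U\le u_{j-1}$ at some time not later than $t_{j-1}$, so \eqref{eq:budget} gives
\begin{equation}\label{eq:spent}
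\int_{t_{j-1}}^{t_j}\|g_\cE\|^2\le2mu_{j-1}.
\end{equation}
Before $t_{j-1}$ we have $|\gamma_j|\le\|\eta\|$. With \eqref{eq:etaint}, this gives $\int_0^{t_j}\gamma_j^2\lesssim mu_{j-1}$.

Put $t'=mu_J\Lambda^2/B_j^2$. Since $1\lesssim mu_J\Lambda^2\le P$, we have $2t_{j-1}\le t'\le t_j$. While $S_j$ is quiet, Lemma~\ref{lem:quiet} and \eqref{eq:fj} give $\|g_{S_j}\|\lesssim c_j|\gamma_j|+B_j/\Lambda+\sqrt D$. For $t\le t'$ we then have
\[
\int_0^t\|g_{S_j}\|^2\lesssim c_j^2mu_{j-1}+mu_J+Dt'\lesssim mu_J+o(1)=o(k),
\]
by the choice of $c_j$ and \eqref{eq:Gamma}. So $S_j$ stays quiet until $t'$.

On $[t_{j-1},t']$ it follows that $\omega_j\lesssim1$, $\ell_j\asymp1$ and $\psi_j\asymp c_jB_j$. Also $\bar w\lesssim1/u_j$, whence $\chi\gtrsim c_jB_ju_j$. By \eqref{eq:zeta}, \eqref{eq:eta} and \eqref{eq:spent},
\[
mu_{j-1}\gtrsim\int_{t_{j-1}}^{t'}\chi^2\gtrsim c_j^2u_j^2\,mu_J\Lambda^2\asymp mu_{j-1}\Big(\frac\Lambda{\Gamma^{J+1}}\Big)^2 .
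\]
This contradicts \eqref{eq:Gamma}.
\end{proof}

\subsection{The target is never recovered}\label{sec:trap}
\begin{lemma}\label{lem:trap}
At every $t\le T$, and at every $t\ge0$ if $\sigma=0$, some decoy has $|b_d|\ge D$ and $w_d\gtrsim1$.
\end{lemma}
\begin{proof}
On the target rows, $r_0=e+(B_0-x_0)a_0-Hb_\cE$. Hence
\begin{equation}\label{eq:target}
R\lesssim\|r_0\|+|x_0|+\|b_\cE\|+1 .
\end{equation}
We show that $\|b_\cE\|\gtrsim R$, so that some decoy has $|b_d|\gtrsim R/\sqrt m$.

\emph{Early times.} We have $\|r_0\|\lesssim\|g_\cE\|$. Lemma~\ref{lem:pump} and the budget \eqref{eq:budget} of the decoys after $t_*$ give
\[
\int_0^{t^\circ}\|r_0\|^2\lesssim o(1)+m(u_J+\lambda t^\circ)=o(k).
\]
While $S_0$ is quiet, $\|g_{S_0}\|\lesssim\|r_0\|+1$. So $S_0$ stays quiet until $t^\circ$, and
\begin{equation}\label{eq:S0}
\int_0^{t^\circ}\|g_{S_0}\|^2=o(k).
\end{equation}
For $t\le t^\circ$ we thus have $|x_0|\lesssim\|r_0\|+1$ and $\|r_0\|\lesssim\|g_\cE\|\lesssim\|b_\cE\|$. Now \eqref{eq:target} gives $\|b_\cE\|\gtrsim R$. All weights are $\gtrsim1$ at these times.

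\emph{Later times.} For $t\ge t^\circ$, Lemma~\ref{lem:energy} gives $\|r\|^2\le F\le P$. By \eqref{eq:target} it suffices to prove $|x_0|\le P$. The resulting decoy then has $w_d\ge b_d^2/F\ge1$.

The balance rows give $\|b_{S_j}-x_j\nu\|\le P$ for all $j$. The anchor rows give $|x_j-B_j|\le P$ for $j\ge1$. So for $d\in S_1\cup\dots\cup S_J$ we have $b_d\ge b_d^*/2>0$, and therefore $0\le b_d^*g_d\le2w_dg_d^2$. Substituting into \eqref{eq:F},
\begin{equation}\label{eq:f0}
B_0|f_0|\le F+\|e\|\sqrt F .
\end{equation}
In particular $|f_0|\le P/R$.

Fix $d\in S_0$ with $U_d(t^\circ)\ge u_0/2$. If $|x_0|>2\sqrt k\,\|b_{S_0}-x_0\nu\|$, all entries of $b_{S_0}$ have the same sign and magnitude at least $|x_0|/(2\sqrt k)$. In that case the identity $\sum_{i\in S_0}b_i/w_i=\sqrt kf_0$ implies $|x_0|\le2kw_d|f_0|$. In either case,
\[
|x_0|+|b_d|\le P(1+w_d/R).
\]
Whenever $1\le w_d\le R$, Lemma~\ref{lem:gate}(a) and \eqref{eq:U} give
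\[
\dot w_d\le(w'/w)^2b_d^2\le P\log R .
\]
Since $w_d(t^\circ)\lesssim1$, we get $w_d\le PT\log R<R$ on $[t^\circ,T]$ for large $C_*$. Hence $|x_0|\le P$ on this interval.

\emph{All times, when $\sigma=0$.} If the gates of $S_0$ are equal, then \eqref{eq:cell} and $V_0\nu=0$ give $g_{S_0}=f_0\nu$. By uniqueness for the flow, these gates remain equal forever. Their common value $U$ is at least $(1-o(1))u_0$ at time $t^\circ$, by \eqref{eq:S0}. For $t\ge t^\circ$, Lemma~\ref{lem:energy}, \eqref{eq:f0} and $\lambda\le D^5$ give $f_0^2\le PR^{-2}(t^{-2}+\lambda)$. As long as $U\ge u_0/4$,
\[
\dot U\ge\rho_0\lambda-PR^{-2}(t^{-2}+\lambda)\ge-PR^{-2}t^{-2}.
\]
The integral of the right side over $[t^\circ,\infty)$ is $o(1)$. So $U\ge u_0/2$ forever, and $|x_0|\lesssim|f_0|\le P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Feature $3$ shares no rows with any other feature. Therefore, for all $\lambda$ and $t$,
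\[
|b_3|\lesssim\frac{w_3}{1+w_3}.
\]

Suppose first that $\lambda\le D^5$. Since all $n_d\asymp1$, the decoy $d$ of Lemma~\ref{lem:trap} has $|\bar\beta_d|\gtrsim D$, while $|\bar\beta_3|\lesssim1$. This proves (i). For (ii), if $\mu_3\le1$ then $\hat\beta_3=0$ with probability at least $\Phi(-1/\tau)$. If $\mu_3>1$ then $q(\mu_3)\ge1/2$ and $|\hat\beta_3|\lesssim1$. Since $w_d\gtrsim1$, the event $z_d=1$ has probability $\gtrsim1$, and on it $|\hat\beta_d|\ge|\bar\beta_d|\gtrsim D$. In both cases selection fails with probability $\gtrsim1$.

Suppose now that $\lambda>D^5$. The response on the rows of $\mathcal Z$ has squared norm $\lesssim D^4$ after normalization, so $g_d^2\lesssim D^4=o(\lambda)$ for $d\in\mathcal Z$. By \eqref{eq:U}, these gates have $\mu_d\le1/2$ and $U_d\asymp1+\lambda t$ at all times. Their weights are therefore $\lesssim1$, and comparable to one another by Lemma~\ref{lem:gate}(b). Columns $1$ and $2$ of $A$ have inner product $\delta\asymp1/D$. Solving the $2\times2$ ridge problem gives
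\[
g_2=\frac{\delta b_1^*+O(1)}{(1+w_1)(1+w_2)-\delta^2w_1w_2}\asymp D .
\]
Hence $|b_2|\gtrsim Dw_2\gtrsim D|b_3|$, and the null feature $2$ outranks the true feature $3$. This proves (i). Since $\mu_3\le1/2$, we again have $\hat\beta_3=0$ with probability at least $\Phi(-1/\tau)$, which proves (ii).
\end{proof}

\end{document}
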